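# Minimax variable selection for the high-dimensional spatial auto-regressive model under sparse eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact variable selection in the spatial auto-regressive (SAR) model with $n$ observations and $p\ge n$ covariates, of which $p_0$ are relevant. The consistency theorem of Xu and Liu for profiled variable selection assumes an irrepresentability-type condition and $p_0\log p=O(n^\kappa)$ with $\kappa<1/4$. We combine their score with deletion steps and pairwise tests on the spatial parameter. We assume sub-Gaussian errors, a stable nonnegative row-standardized weight matrix $W$, bounded sparse eigenvalues, and a polynomially bounded signal-to-noise ratio. With suitable tuning, the new procedure runs in polynomial time and is consistent when
$$p_0\log p\le cn,\qquad \beta_{\min}\ge C\sigma\sqrt{\log p/n},\qquad \beta_{\min}\|W\|_F/\|\beta\|\to\infty .$$
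For every such $W$, both signal conditions are necessary, up to constants, in the minimax sense over these designs. The last condition is the price of not knowing the spatial parameter, and it persists however small the noise is.

**Keywords:** spatial auto-regressive model; variable selection; partial profile score; minimax rate; high-dimensional data

**Mathematics Subject Classification:** 62H11, 62J07, 62C20

## 1. Introduction

In the SAR model, the response of each unit depends on its covariates and on an average of the responses of its neighbors:
$$y=\rho Wy+X\beta+\varepsilon. \tag{1.1}$$
Here $y\in\mathbb R^n$, the design $X\in\mathbb R^{n\times p}$ and the weight matrix $W=(w_{ij})$ are fixed and known, and the errors have variance $\sigma^2$. The true values $(\rho_0,\sigma_0^2,\beta_0)$ are unknown. The aim is to recover the support $s_0$ of $\beta_0$. We write $p_0=|s_0|$ and $\beta_{\min}=\min_{j\in s_0}|\beta_{0j}|$.

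Penalized estimators for (1.1) were analyzed in [2–4] with $p$ fixed or growing more slowly than $n$. The closest work to ours is that of Xu and Liu [1], whose profiled variable selection (PVS) procedure allows $p>n$. PVS adds the covariate with the largest partial profile score until an extended BIC stops decreasing. Their Theorem 1 asserts consistency when $p_0\log p=O(n^\kappa)$ for some $\kappa<1/4$, $p_0=o(n^{1/6})$, and certain signal and irrepresentability-type conditions hold. For orthogonal designs these require $\beta_{\min}\gg n^{-1/8}$.

More is known when $\rho$ is given, so that (1.1) is a linear model. For well-conditioned designs the critical signal is then of order $\sigma\sqrt{\log p/n}$ [5–7], and stepwise methods that can also remove covariates do not need irrepresentability [8–11].

These results do not settle the SAR problem, because a change in $\rho$ can be offset by a change in $\beta$. For estimation with few covariates this effect is familiar, as is the role of the Frobenius norm $\|W\|_F$ in it [12–15]. To our knowledge, its effect on the limits of variable selection has not been determined.

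We propose the paired profiled variable selection (PPVS) procedure. All our results assume a stable row-standardized $W$ and bounded sparse eigenvalues. There are two contributions.

1. For sub-Gaussian errors, we prove exact recovery without irrepresentability, for $p_0\log p$ up to a small multiple of $n$. The signal condition adapts to the design (Theorem 1).
2. For Gaussian errors, $p\ge n$ and $\|\beta\|\le R\sigma$, and in the parameter range of Theorem 3, we determine the smallest $\beta_{\min}/\sigma$ that permits error probability $\alpha$ for all such designs. For each $W$ it is of order
$$\sqrt{\frac{\log(p/\alpha)}{n}}+\frac{R\sqrt{\log(1/\alpha)}}{\|W\|_F}. \tag{1.2}$$

The second term of (1.2) contains no factor $\log p$, and attaining it is the main difficulty. Our lower bound also shows that the hypotheses of Theorem 1 in [1], as stated, are not sufficient for any procedure (Proposition 1).

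Section 2 describes the procedure, Section 3 states its selection consistency, and Section 4 treats optimality. Section 5 concludes. The proofs are in Appendices A and B.

## 2. The PPVS procedure for the SAR model

Let $p\ge2$, and let $X_j$ be the $j$th column of $X$. For $s\subseteq\{1,\dots,p\}$, let $P_s$ be the projection onto the columns in $s$, and let $M_s=I-P_s$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Put
$$A(\rho)=I-\rho W,\qquad G(\rho)=WA(\rho)^{-1},\qquad y_\rho=A(\rho)y,\qquad w=\|W\|_F .$$
The parameter space for $\rho$ is $[-r,r]$, with $0<r<1$.

The procedure has four inputs: a bound $k$ on the model size, a grid size $N$, a confidence parameter $t\ge1$, and a large constant $a$. Set
$$L=t+\log p+\log\log N,\qquad \lambda=aL .$$

### 2.1. A stepwise search based on the partial profile score

For fixed $\rho$, the partial profile score of [1] is proportional to $X_j^\top M_sy_\rho$. We use it for a response matrix $Y$ with one or two columns. Define
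$$Q_s=\|M_sY\|_F^2,\qquad \Phi(s)=n\log Q_s+\lambda|s| .$$

Given a pool of covariates and a cap on the model size, the *search* starts at $s=\emptyset$. Let $j^*$ maximize $\|X_j^\top M_sY\|$ over the unselected members of the pool, if there are any. The candidate models are:

- $s\cup\{j^*\}$, provided that $|s|$ is below the cap;
- $s\setminus\{i\}$ and $(s\cup\{j^*\})\setminus\{i\}$, for $i\in s$.

The search moves to the best candidate if this lowers $\Phi$ by at least one, and stops otherwise. Ties are broken by a fixed rule. The search is abandoned if it makes more than $2n\log N$ moves or meets a model with $Q_s=0$. Moves of this kind come from the linear-model literature [9–11].

### 2.2. The PPVS procedure

For a model $V$ and $d>0$, let
$$h_V(\rho'\mid\rho)=\frac{\|M_VA(\rho')A(\rho)^{-1}\|_F^2}{n-|V|},\qquad \tau(d)=t+2\log\bigl(2+|\log_2(dw)|\bigr).$$

1. For each $\rho\in\{ir/N:i=-N,\dots,N\}$, run the search with $Y=y_\rho$, all covariates and cap $k$. Call the output $s(\rho)$. Retain $\rho$ if the search is not abandoned and $|s(\rho)|<k$.

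2. For distinct retained points $\rho,\rho'$, run the search with $Y=(y_\rho,y_{\rho'})$, pool $s(\rho)\cup s(\rho')$ and cap $2k$. With its output $V$ and $d=|\rho-\rho'|$, say that $\rho'$ *refutes* $\rho$ if
$$\Lambda(\rho,\rho'):=n\log\frac{h_V(\rho'\mid\rho)\,\|M_Vy_\rho\|^2}{\|M_Vy_{\rho'}\|^2}>a\tau(d)+a^{-1/2}d^2w^2. \tag{2.1}$$
There is no refutation if the search is abandoned or $\Lambda$ is undefined.

3. Let $\widehat{\mathcal R}$ be the set of retained points that are not refuted. Output $\widehat s=\bigcap_{\rho\in\widehat{\mathcal R}}s(\rho)$, or $\emptyset$ if $\widehat{\mathcal R}$ is empty.

Estimation by pairwise tests is due to Le Cam and Birgé; see [16]. The factor $h_V$ is a degrees-of-freedom correction in the spirit of the adjusted likelihood of [17]. Taking the worst case over a confidence set for a nuisance parameter follows [18], and critical values that depend on the scale follow [19].

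There are $O(N^2)$ searches, so the running time is polynomial in $n$, $p$ and $N$. Below, $N$ can be taken polynomial in $n$ whenever $\|\beta_0\|/\sigma_0$ is polynomially bounded.

## 3. Selection consistency of the PPVS procedure

Let $v=G(\rho_0)X\beta_0$ be the mean of $Wy$. Let $X\zeta$ be a best approximation of $v$ among vectors $\zeta$ supported in some $s\supseteq s_0$ with $|s|\le2k$. Define
$$J=\frac{\|v-X\zeta\|^2}{\sigma_0^2},\qquad \mathcal I=w^2+J,\qquad t_*=t+\log\log(e\mathcal I/w^2).$$
The quantity $\mathcal I$ measures the information about $\rho$. The term $w^2$ comes from the covariance of $y$, and $J$ comes from its mean.

Fix $K\ge1$. We use the following assumptions.

**(A1)** $W$ is nonnegative, with zero diagonal and unit row sums. Moreover $|\rho_0|\le r$, $\|W\|\le K$, and $\|A(\rho)^{-1}\|\le K$ for $|\rho|\le r$. The errors are independent, with mean zero, variance $\sigma_0^2$ and sub-Gaussian norm at most $K\sigma_0$.

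**(A2)** For $|s|\le4k$, the eigenvalues of $X_s^\top X_s$ lie in $[n/K,Kn]$.

**(A3)** $a\max(p_0,1)\le k\le n/(a^2L)$ and $N\ge n(1+\|\beta_0\|/\sigma_0)$.

**(A4)** $\beta_{\min}\ge a\sigma_0\sqrt{L/n}$.

**(A5)** $\mathcal I\ge ak$.

**(A6)** $|\beta_{0j}|\ge a|\zeta_j|\sqrt{t_*/\mathcal I}$ for all $j\in s_0$.

**Theorem 1.** *There is an integer $a_0=a_0(K,r)$ such that, if $a\ge a_0$ and (A1)–(A4) hold, then with probability at least $1-e^{-t}$:*

*(i) $\widehat{\mathcal R}\ne\emptyset$ and $\widehat s\subseteq s_0$;*

*(ii) if (A5) holds, every $\rho\in\widehat{\mathcal R}$ satisfies $|\rho-\rho_0|\le\frac a4\sqrt{t_*/\mathcal I}$;*

*(iii) if (A5) and (A6) hold, then $\widehat s=s_0$.*

From now on, $c$ and $C$ denote positive constants that depend only on $K$ and $r$.

**Corollary 1.** *Let $a\ge a_0$ and assume (A1)–(A4). Then $\mathrm P(\widehat s=s_0)\ge1-e^{-t}$ in each of the following cases:*

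*(a) $k\le w^2/a$ and $\beta_{\min}\ge aK^3\|\beta_0\|\sqrt t/w$;*

*(b) (A5) holds and, for some $\vartheta\in(0,1]$, $\|v-X\zeta\|\ge\vartheta\|v\|$ and $\beta_{\min}\ge Ca\vartheta^{-1}\sigma_0\sqrt{L/n}$.*

Theorem 1 is proved in Appendix A. Letting $t\to\infty$ gives selection consistency.

When $t+\log\log N=O(\log p)$, (A3) allows $p_0\log p$ of order $n$, and (A4) is the linear-model signal condition. Irrepresentability, bounded entries of $X$ and normal errors are not required. Assumption (A2) is the eigenvalue condition of [1], imposed on a larger constant multiple of $p_0$ columns. The norm bounds in (A1) follow from the usual row and column sum conditions of [12]. Assumptions (A5) and (A6) have no counterpart in [1], but Proposition 1 shows that some additional condition is unavoidable.

Case (a) of Corollary 1 applies to every design satisfying (A2). For rook weights $w^2\asymp n$, and for uniform interaction within $g$ equal groups $w^2\asymp g$. If the nonzero coefficients have comparable sizes, the extra requirement for consistency in (a) is $p_0=o(w^2)$. Case (b) covers designs for which a fixed fraction of $v$ cannot be explained by a sparse model. There, under (A5), the linear-model signal strength suffices.

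## 4. Optimality of the signal conditions

In this section the errors are Gaussian and $W$ satisfies (A1). A selector $\widetilde s$ is any function of the data whose values are subsets of $\{1,\dots,p\}$. We write $\mathrm P_0$ and $\mathrm P_1$ for the laws of $y$ under $(\rho_0,\sigma_0^2,\beta_0)$ and $(\rho_1,\sigma_0^2,\beta_1)$.

**Theorem 2.** *Assume (A1), (A2) and $1\le p_0<\min(k,p)$.*

*(a) Let $j\in s_0$ satisfy $\zeta_j\ne0$ and $|\rho_0+\beta_{0j}/\zeta_j|\le r$. There are $|\rho_1|\le r$ and a $2k$-sparse $\beta_1$ with $\beta_{1j}=0$ such that every selector satisfies*
$$\mathrm P_0(j\notin\widetilde s)+\mathrm P_1(j\in\widetilde s)\ge\tfrac12\exp(-C\beta_{0j}^2\mathcal I/\zeta_j^2).$$

*(b) Let $\rho_0=0$, $i\notin s_0$ and $0<b\le\min(\beta_{\min},c\|\beta_0\|)$. There are an orthogonal matrix $O$, a value $|\rho_1|\le r$, and a vector $\beta_1$ with support $s_0\cup\{i\}$, nonzero entries of size at least $b$ and $\|\beta_1\|\le2\|\beta_0\|$, such that for the design $OX$ every selector satisfies*
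$$\mathrm P_0(i\in\widetilde s)+\mathrm P_1(i\notin\widetilde s)\ge\tfrac12\exp(-Cb^2w^2/\|\beta_0\|^2).$$

By part (a), the quantity in (A6) is the one needed to separate the truth from sparse models that omit $j$, apart from the iterated logarithm in $t_*$. The alternative there need not satisfy (A3) or (A4).

In part (b) both coefficient vectors have nonzero entries of size at least $b$, and $OX$ has the same Gram matrix as $X$. This yields a minimax result with no logarithmic gap.

**Theorem 3.** *Let $p\ge n$ and $0<\alpha\le1/16$. Let $q\ge2$ be an integer with $q\log(p/\alpha)\le cn$, and let $0<b\le cR$ and $R\le e^p$. Suppose that the set $\mathcal X$ of designs satisfying (A2) with $k=a_0q$ is nonempty. Let $\Theta$ consist of the parameters with $|\rho|\le r$, $\sigma>0$, $\|\beta\|\le R\sigma$, and at most $q$ nonzero coefficients, each of size at least $b\sigma$. Let $b^*$ denote (1.2).*

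*(i) If $b\ge Cb^*$, then PPVS with*
$$a=a_0,\quad t=\log(1/\alpha),\quad k=\min\{a_0q,\lfloor w^2/a_0\rfloor\},\quad N=\lceil n(1+R)\rceil$$
*has error probability at most $\alpha$ for every $X\in\mathcal X$ and every parameter in $\Theta$.*

*(ii) If $b\le cb^*$, there is $X\in\mathcal X$ for which every selector has error probability greater than $\alpha$ at some parameter in $\Theta$.*

The tuning in (i) uses neither $b$ nor $\sigma$. In this range of parameters, uniform consistency is possible if $nb^2\ge C\log p$ and $bw/R\to\infty$. It is impossible if $nb^2\le c\log p$ or if $bw/R$ stays bounded.

The two laws in Theorem 2(b) have Kullback–Leibler divergence $O(b^2w^2/\|\beta_0\|^2)$. This can be $o(\log p)$ in cases where PPVS is consistent. For this reason, Step 2 compares two values of $\rho$ on a common model and charges no penalty of order $\log p$.

**Proposition 1.** *There are sequences of matrices $W$ and $X$, and two sequences of parameters with bounded coefficients, both satisfying (C1)–(C4) of [1] as stated, such that no selector is consistent under both.*

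## 5. Conclusions

Under stable weights and bounded sparse eigenvalues, and in the range of Theorem 3, the minimax signal strength for the SAR model is the linear-model rate plus a term governed by $\|W\|_F$. PPVS attains it without irrepresentability.

PPVS modifies PVS, and our guarantees do not apply to the original forward algorithm. It is also much slower, its constants are not optimized, and we have not studied it numerically. We leave open whether $t_*$ can be replaced by $t$ in (A6) for every individual design.

## References

1. Z. Xu, Y. Liu, The profiled variable selection for high-dimensional spatial auto-regressive model, *AIMS Math.*, **11** (2026), 13981–13998.
2. Y. Wu, Y. Sun, Shrinkage estimation of the linear model with spatial interaction, *Metrika*, **80** (2017), 51–68.
3. X. Liu, J. Chen, S. Cheng, A penalized quasi-maximum likelihood method for variable selection in the spatial autoregressive model, *Spat. Stat.*, **25** (2018), 86–104.
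4. T. Xie, R. Cao, J. Du, Variable selection for spatial autoregressive models with a diverging number of parameters, *Stat. Pap.*, **61** (2020), 1125–1145.
5. M. J. Wainwright, Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, *IEEE Trans. Inf. Theory*, **55** (2009), 5728–5741.
6. M. Ndaoud, A. B. Tsybakov, Optimal variable selection and adaptive noisy compressed sensing, arXiv:1809.03145.
7. M. Gao, B. Aragam, Optimality and computational barriers in variable selection under dependence, arXiv:2510.03990.
8. C.-K. Ing, T. L. Lai, A stepwise regression method and consistent model selection for high-dimensional sparse linear models, *Stat. Sinica*, **21** (2011), 1473–1513.
9. T. Zhang, Adaptive forward-backward greedy algorithm for learning sparse representations, *IEEE Trans. Inf. Theory*, **57** (2011), 4689–4708.
10. Y. Yang, M. J. Wainwright, M. I. Jordan, On the computational complexity of high-dimensional Bayesian variable selection, *Ann. Stat.*, **44** (2016), 2497–2532.
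11. J. Zhu, C. Wen, J. Zhu, H. Zhang, X. Wang, A polynomial algorithm for best-subset selection problem, *Proc. Natl. Acad. Sci. USA*, **117** (2020), 33117–33123.
12. L.-F. Lee, Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models, *Econometrica*, **72** (2004), 1899–1925.
13. F. Martellosio, Non-identifiability in network autoregressions, arXiv:2011.11084.
14. A. Hayes, K. Levin, Minimax rates for the linear-in-means model reveal an identifiability-estimability gap, arXiv:2410.10772.
15. W. W. Wang, A. Jadbabaie, Weak identification in peer effects estimation, arXiv:2508.04897.
16. L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Stat.*, **42** (2006), 273–325.
17. F. Martellosio, G. Hillier, Adjusted QMLE for the spatial autoregressive parameter, arXiv:1909.08141.
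18. R. L. Berger, D. D. Boos, P values maximized over a confidence set for the nuisance parameter, *J. Am. Stat. Assoc.*, **89** (1994), 1012–1016.
19. L. Dümbgen, V. G. Spokoiny, Multiscale testing of qualitative hypotheses, *Ann. Stat.*, **29** (2001), 124–152.
20. M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.*, **18** (2013), no. 82.
21. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, 2009.

## A. Proof of Theorem 1

The procedure is scale invariant, so let $\sigma_0=1$. The constants $c,C$ do not depend on $a$, and we enlarge $a_0$ finitely many times without comment. By (A3) and (A4),
$$p_0\le k/a,\qquad k\lambda\le n/a,\qquad n\ge a^2,\qquad n\beta_{\min}^2\ge a\lambda .$$

Write $G=G(\rho_0)$ and $J_s=\|M_sv\|^2$. By (A1), $1\le w^2\le n$, $\|G\|\le C$ and $\|G\|_F\le Cw$. For $|\rho|\le r$, put $\delta=\rho-\rho_0$ and $B=A(\rho)A(\rho_0)^{-1}=I-\delta G$. The singular values of $B$ lie in $[c,C]$, and
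$$y_\rho=X\beta_0-\delta v+B\varepsilon .$$

Let $\bar\rho$ be a grid point nearest to $\rho_0$. It is enough to prove the following three statements on an event of probability at least $1-e^{-t}$:
$$\bar\rho\text{ is retained and }s(\bar\rho)=s_0; \tag{A.1}$$
$$\bar\rho\in\widehat{\mathcal R},\text{ and part (ii) of the theorem holds}; \tag{A.2}$$
$$\text{under (A5) and (A6), }s(\rho)\supseteq s_0\text{ for all }\rho\in\widehat{\mathcal R}. \tag{A.3}$$
We first give three deterministic lemmas and define the event.

**Lemma 1.** *Let $|s|,|s'|\le2k$. Then*
$$\|(P_s-P_{s'})Y\|_F^2\ge K^{-2}\sum_{i\in s\setminus s'}(Q_{s\setminus\{i\}}-Q_s). \tag{A.4}$$
*If $s'\setminus s$ is a nonempty subset of the pool, then*
$$\|(P_{s\cup s'}-P_s)Y\|_F^2\le K^2|s'\setminus s|\,(Q_s-Q_{s\cup\{j^*\}}). \tag{A.5}$$
*If the search stops at $s$, each summand in (A.4) is at least $\lambda Q_s/(2n)$. If in addition $|s|$ is below the cap, then $Q_s-Q_{s\cup\{j^*\}}\le2\lambda Q_s/n$.*

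*Proof.* Let $\widehat b_i$ be the rows of the least squares coefficient matrix on $s$. By (A2), the left side of (A.4) is at least $(n/K)\sum_{i\in s\setminus s'}\|\widehat b_i\|^2$. Also $Q_{s\setminus\{i\}}-Q_s\le Kn\|\widehat b_i\|^2$. This gives (A.4).

For $F=s'\setminus s$ we have $\lambda_{\min}(X_F^\top M_sX_F)\ge n/K$. Hence the left side of (A.5) is at most $(K/n)|F|\,\|X_{j^*}^\top M_sY\|^2$. Adding $j^*$ lowers $Q_s$ by at least $\|X_{j^*}^\top M_sY\|^2/(Kn)$, which gives (A.5).

The last two claims follow from the stopping inequalities $n\log(Q_{s\setminus\{i\}}/Q_s)>\lambda-1$ and $n\log(Q_s/Q_{s\cup\{j^*\}})<\lambda+1$. □

**Lemma 2.** *Suppose that the search of Step 1, with response $X\beta+e$, stops at $T$ with $|T|<k$. Let $\beta$ be supported in $V$, where $|T\cup V|\le2k$. Put $F=V\setminus T$ and $D=T\setminus V$. Assume $|F|\le p_0$, $\|e\|^2\le Cn$, $\|M_{T\cup V}e\|^2\ge cn$ and, for some $E\ge0$,*
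$$\|(P_{T\cup V}-P_T)e\|^2+\|(P_T-P_V)e\|^2\le C\{E+(|F|+|D|)L\}.$$
*Then $n\|\beta_F\|^2+|D|\lambda\le C(|F|\lambda+E)$.*

*Proof.* Let $\Omega=\|M_TX\beta\|^2$. Then $\Omega\ge n\|\beta_F\|^2/K$ and $cn\le Q_T\le2\Omega+Cn$. Since $M_TX\beta=(P_{T\cup V}-P_T)X\beta$, (A.5) gives
$$\Omega\le C|F|\lambda(1+\Omega/n)+C\{E+(|F|+|D|)L\}.$$
As $|F|\lambda/n\le a^{-2}$, we obtain $\Omega\le C(|F|\lambda+E+|D|L)$.

Since $(P_T-P_V)X\beta=-M_TX\beta$, (A.4) gives $|D|\lambda\le C\{\Omega+E+(|F|+|D|)L\}$. Combine the two bounds and use $L=\lambda/a$ to absorb $|D|L$. □

**Lemma 3.** *For $|V|\le2k$ and $|\rho|\le r$,*
$$n\log\{h_V(\rho\mid\rho_0)h_V(\rho_0\mid\rho)\}\ge c\delta^2w^2-C\delta^2k .$$

*Proof.* We first show that, for $\rho,\rho'\in[-r,r]$ and $h\in[c,C]$,
$$\Psi_h:=A(\rho)^\top A(\rho)-hA(\rho')^\top A(\rho')\quad\text{satisfies}\quad\|\Psi_h\|_F\ge c|\rho-\rho'|w. \tag{A.6}$$
By symmetry, assume $\Delta=\rho-\rho'>0$. For $\rho\ge0$, the Neumann series gives $G(\rho)\ge W$ entrywise.

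If $\rho'\ge0$, use
$$A(\rho')^{-\top}\Psi_hA(\rho)^{-1}=(1-h)I-\Delta G(\rho')^\top-h\Delta G(\rho).$$
If $\rho\ge0>\rho'$, use
$$\Psi_hA(\rho)^{-1}=(1-h)I-(\rho-h\rho')W^\top-h\Delta(I-\rho'W^\top)G(\rho).$$
In both cases each off-diagonal entry $(i,j)$ is at most $-h\Delta w_{ij}$, and (A.6) follows.

If $0>\rho>\rho'$, put $\mu=w^2/n\le1$ and $h_0=(1+\mu\rho^2)/(1+\mu\rho'^2)$. Then $\operatorname{tr}\Psi_h=n(1+\mu\rho'^2)(h_0-h)$. Hence $|h-h_0|\le\|\Psi_h\|_F/\sqrt n$ and $\|\Psi_{h_0}\|_F\le C\|\Psi_h\|_F$. Moreover,
$$\Psi_{h_0}=(1-h_0)I-\frac{\Delta(1-\mu\rho\rho')(W+W^\top)+(\rho'^2-\rho^2)W^\top W}{1+\mu\rho'^2}.$$
Its off-diagonal entries are at most $-\Delta(1-r^2)w_{ij}/2$. This proves (A.6).

Now put $\nu=n-|V|$, $\Sigma=BB^\top$, and
$$h=h_V(\rho\mid\rho_0)=\frac{\operatorname{tr}(M_V\Sigma)}\nu,\qquad h'=h_V(\rho_0\mid\rho),\qquad h''=\frac{\operatorname{tr}(M_V\Sigma^{-1})}\nu .$$
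All three numbers lie in $[c,C]$. Since $B^{-1}=I+\delta G(\rho)$, the matrix $B^{-1}B^{-\top}-B^{-\top}B^{-1}$ has trace zero and norm at most $C\delta^2$. Therefore $\nu|h'-h''|\le C\delta^2k$. Next,
$$\nu h(hh''-1)=\operatorname{tr}\{M_V(\Sigma-hI)^2\Sigma^{-1}\}\ge c\bigl(\|\Sigma-hI\|_F^2-2k\|\Sigma-hI\|^2\bigr).$$
Here $\|\Sigma-hI\|\le C|\delta|$, while $\|\Sigma-hI\|_F=\|B^\top B-hI\|_F\ge c|\delta|w$ by (A.6). Thus $n(hh'-1)\ge c\delta^2w^2-C\delta^2k$. Finally, $\log(hh')=\theta(hh'-1)$ for some $\theta\in[c,C]$. □

**The event.** The model $V$ of Step 2 is random, and a plain union bound over all models would cost $k\log p$. We instead compare $V$ with a deterministic reference model that depends on the distance between the two values of $\rho$.

For $l\in\mathbb Z$, let $d_l=2^l/w$ and $t_l=t+2\log(1+|l|)$. With $c_1=(12K)^{-2}$, choose
$$U_l\in\arg\min\{d_l^2J_U+c_1\lambda|U|:U\supseteq s_0,\ |U|\le2k\}.$$
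Add one further index $l=\circ$, with $U_\circ=s_0$ and $t_\circ=t$. Put $\chi_l(s)=t_l+|s\triangle U_l|\log p$.

Let $H_{1s}$ and $H_{2s}$ be obtained from $G^\top M_s+M_sG$ and $G^\top M_sG$, respectively, by subtracting the multiple of $M_s$ that makes the trace zero. Both have norm at most $C$ and Frobenius norm at most $Cw$.

We work on the event that, for all $l$, all $|s|\le2k$, $\xi\in\{\varepsilon,G\varepsilon\}$, $g\in\{M_sX\beta_0,M_sv\}$ and $i\in\{1,2\}$,
$$3n/4\le\|\varepsilon\|^2\le2n,\qquad \|P_s\xi\|^2\le CkL, \tag{A.7}$$
$$\|(P_s-P_{U_l})\xi\|^2+\|(P_{s\cup s_0}-P_s)\xi\|^2\le C\chi_l(s), \tag{A.8}$$
$$|g^\top\xi|\le C\|g\|\sqrt{\chi_l(s)},\qquad |\varepsilon^\top H_{is}\varepsilon|\le C\{w\sqrt{\chi_l(s)}+\chi_l(s)\}. \tag{A.9}$$

To bound its probability we use the Hanson–Wright inequality [20] and the sub-Gaussian tail bound. For a fixed matrix $H$, a fixed vector $g$ and $\chi\ge1$, each of
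$$|\varepsilon^\top H\varepsilon-\operatorname{tr}H|\le C(\|H\|_F\sqrt\chi+\|H\|\chi),\qquad |g^\top\varepsilon|\le C\|g\|\sqrt\chi$$
fails with probability at most $e^{-\chi}/100$.

For (A.7), take $\chi=t$ and $\chi=t+|s|\log p$. For (A.8) and (A.9), take $\chi=\chi_l(s)$, and note that both differences of projections in (A.8) have rank at most $|s\triangle U_l|$. There are ten inequalities for each pair $(l,s)$. Since $\sum_sp^{-|s\triangle U|}\le e$ for every $U$, and $\sum_le^{-t_l}\le3.3e^{-t}$, the event has probability at least $1-e^{-t}$.

We record two consequences. First, $\|Wy\|\le C\sqrt n(1+\|\beta_0\|)$, so (A3) gives
$$y_{\bar\rho}=X\beta_0+\bar\varepsilon,\qquad \|\bar\varepsilon-\varepsilon\|\le C/\sqrt n. \tag{A.10}$$

Second, suppose that $y_{\bar\rho}$ is a column of $Y$ and $|s\cup s_0|\le2k$. Then $Q_s\ge\|M_{s\cup s_0}\bar\varepsilon\|^2\ge n/4$, while $Q_\emptyset\le CN^2/n$. Thus $\Phi(\emptyset)-\Phi(s)\le2n\log N$. So the search at $\bar\rho$ is not abandoned. Once (A.1) is proved, the same holds for every search in Step 2 that involves $\bar\rho$.

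*Proof of (A.1).* Let $T=s(\bar\rho)$ and $\Omega=\|M_TX\beta_0\|^2$. Suppose that $|T|=k$. We claim that $\Omega\le CkL$.

This is clear if $T\supseteq s_0$. Otherwise, let $T^+=T\cup\{j^*\}$ and $\Delta=Q_T-Q_{T^+}$. By (A.5) and (A.7),
$$\Omega\le Cp_0\Delta+CkL .$$
No exchange lowers $\Phi$ by one, so $Q_{T^+\setminus\{i\}}-Q_{T^+}\ge\Delta-Q_T/n$ for all $i\in T$. Apply (A.4) to $T^+$ and $s_0$, using $|T\setminus s_0|\ge k/2$. This gives
$$k(\Delta-Q_T/n)\le C(\Omega+kL).$$
Since $Q_T\le2\Omega+Cn$, we get $\Delta\le C(\Omega/k+L)$. Hence $\Omega\le C\Omega/a+CkL$, and the claim follows.

Now (A.4), applied to $T$ and $s_0$, gives $ck\lambda\le C(\Omega+kL)\le CkL$. This is impossible for large $a$. So $|T|<k$, and $\bar\rho$ is retained.

By (A.8) with $l=\circ$, Lemma 2 applies with $\beta=\beta_0$, $V=s_0$, $e=\bar\varepsilon$ and $E=L$. It yields
$$a|F|\lambda+|D|\lambda\le C(|F|\lambda+L),$$
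which forces $F=D=\emptyset$. □

*Proof of (A.2).* Fix a retained point $\rho\ne\bar\rho$, and let $V$ be the output of Step 2 for this pair. By (A.1), the pool contains $s_0$ and has fewer than $2k$ elements.

Put $d=|\rho-\bar\rho|$ and $\tau=\tau(d)$. As $d\ge r/N$, we have $d/2\le|\delta|\le3d/2$ and $\tau\le CL$. Let $l=\lceil\log_2(dw)\rceil$, so that $d\le d_l<2d$ and $t_l\le\tau$. Write
$$U=U_l,\qquad \chi=\chi_l(V),\qquad \Omega=\|M_VX\beta_0\|^2 .$$

*Step 1: $V$ is close to $U$.* We show that
$$\chi+\Omega\le C(\tau+d^2J_V/a). \tag{A.11}$$
In words, the cost of choosing $V$ from the data is a small fraction of the information about $\rho$ that $V$ leaves in the residuals.

Write $|V\triangle U|=m_1+m_2+m_3$, where
$$m_1=|U\setminus(V\cup s_0)|,\qquad m_2=|V\setminus U|,\qquad m_3=|s_0\setminus V| .$$
Comparing $U$ with $V\cup s_0$ in the definition of $U$ gives
$$d_l^2J_U+c_1\lambda m_1\le d_l^2J_V+c_1\lambda m_2. \tag{A.12}$$

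We have $n/4\le Q_V\le C(n+\Omega+d^2J_V)$. Apply (A.5) with $s'=s_0$, keep only the column $y_{\bar\rho}$ on the left, and use (A.8). Then
$$\Omega\le Cm_3\lambda Q_V/n+C\chi\le Cm_3\lambda+(C/a)(\Omega+d^2J_V)+C\chi .$$
On the other hand, (A2) and (A4) give $\Omega\ge am_3\lambda/K$. Therefore
$$am_3\lambda/K\le\Omega\le C(\chi+d^2J_V/a). \tag{A.13}$$

Next apply (A.4) to $V$ and $U$. We have $(P_V-P_U)X\beta_0=-M_VX\beta_0$ and $\|(P_V-P_U)v\|^2\le2(J_V+J_U)$. With (A.8), this gives
$$\frac{m_2\lambda}{8K^2}\le C(\Omega+\chi)+9d_l^2(J_V+J_U).$$
By (A.12), $9d_l^2J_U\le9d_l^2J_V+m_2\lambda/(16K^2)$. Hence $m_2\lambda\le C(\chi+d^2J_V)$. By (A.12) and (A.13), the same bound holds for $m_1\lambda$ and $m_3\lambda$. Consequently,
$$\chi\le\tau+(m_1+m_2+m_3)L\le\tau+(C/a)(\chi+d^2J_V).$$
Together with (A.13), this proves (A.11).

*Step 2: the residual ratio.* Let $h=h_V(\rho\mid\rho_0)$, $g=M_VX\beta_0$, and
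$$Z=n\log\frac{\|M_Vy_\rho\|^2}{h\|M_Vy_{\rho_0}\|^2}.$$
The matrix $B^\top M_VB-hM_V$ has trace zero, so it equals $-\delta H_{1V}+\delta^2H_{2V}$. Thus
$$\begin{aligned}\|M_Vy_\rho\|^2-h\|M_Vy_{\rho_0}\|^2={}&\|g-\delta M_Vv\|^2-h\Omega+2(g-\delta M_Vv)^\top B\varepsilon\\&-2hg^\top\varepsilon-\delta\varepsilon^\top H_{1V}\varepsilon+\delta^2\varepsilon^\top H_{2V}\varepsilon .\end{aligned}$$
By (A.9) and Young's inequality, the right side is at least $d^2J_V/16-C(\Omega+\chi+dw\sqrt\chi)$.

Now insert (A.11) and use $Cd^2w\sqrt{J_V/a}\le d^2J_V/64+C'd^2w^2/a$. The lower bound becomes
$$d^2J_V/32-C\mathcal E,\qquad\text{where }\mathcal E=a^{3/4}\tau+a^{-3/4}d^2w^2 .$$
The denominator in $Z$ lies between $cn$ and $C(n+d^2J_V)$. Also $C\mathcal E/n$ is as small as we wish for large $a$, because $w^2\le n$ and $a\tau\le C\lambda$. Taking logarithms gives
$$Z\ge c\min(d^2J_V,n)-C\mathcal E. \tag{A.14}$$

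*Step 3: the two tests.* The function $\log h_V$ is $C$-Lipschitz in each argument, and $|\bar\rho-\rho_0|\le1/n$. Using also (A.10) and $\|M_Vy_{\rho_0}\|^2\ge cn$, we get
$$\Lambda(\bar\rho,\rho)\le-Z+C,\qquad \Lambda(\rho,\bar\rho)\ge Z+n\log\{h\,h_V(\rho_0\mid\rho)\}-C .$$
By (A.14), $\Lambda(\bar\rho,\rho)\le C\mathcal E$. For large $a$ this is below the threshold in (2.1). As $\rho$ was arbitrary, $\bar\rho\in\widehat{\mathcal R}$.

Now assume (A5) and let $\rho\in\widehat{\mathcal R}$. Since $\bar\rho$ does not refute $\rho$, (A.14) and Lemma 3 give
$$\min(d^2J_V,n)+d^2w^2\le C(d^2k+a\tau).$$
The right side is at most $C(k+\lambda)<n$, so the minimum equals $d^2J_V$. Moreover $J_V\ge J_{V\cup s_0}\ge J$, so $J_V+w^2\ge\mathcal I\ge ak$. We can therefore absorb $Cd^2k$, and obtain
$$d^2\mathcal I\le d^2(J_V+w^2)\le Ca\tau. \tag{A.15}$$

Let $u=d\sqrt{\mathcal I}$. If $u\ge1$, then $|\log_2(dw)|\le\log_2u+\log(\mathcal I/w^2)$, so $\tau\le C(t_*+\sqrt u)$. Hence in all cases $u\le C(\sqrt{at_*}+a^{2/3})$. For large $a$ this gives $|\delta|\le\frac a4\sqrt{t_*/\mathcal I}$. The same bound holds at $\bar\rho$, because $|\bar\rho-\rho_0|\le1/N$ and $\mathcal I\le CN^2$. □

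*Proof of (A.3).* The point $\bar\rho$ is covered by (A.1). Let $\rho\in\widehat{\mathcal R}\setminus\{\bar\rho\}$ and $T=s(\rho)$, and keep the notation above. By (A.15) and (A.11),
$$\delta^2J_V\le C\lambda,\qquad \chi+\Omega\le CL .$$
Then (A.13) gives $m_3=0$. So $s_0\subseteq V\subseteq T\cup s_0$, and $F=V\setminus T$ equals $s_0\setminus T$.

Write $P_Vv=X\zeta^V$, with $\zeta^V$ supported in $V$. Then $y_\rho=X\beta+e$, where
$$\beta=\beta_0-\delta\zeta^V,\qquad e=B\varepsilon-\delta M_Vv .$$
Since $\|X(\zeta^V-\zeta)\|\le\sqrt{J_V}+\sqrt J\le2\sqrt{J_V}$, (A2) gives
$$|\delta|\,\|\zeta^V-\zeta\|\le C\sqrt{\lambda/n}\le\beta_{\min}/4 .$$
By part (ii) and (A6), $|\delta\zeta_j|\le|\beta_{0j}|/4$ for $j\in s_0$. Thus $|\beta_j|\ge\beta_{\min}/2$ for all $j\in s_0$.

We check the hypotheses of Lemma 2 with $E=\lambda$. By (A.7), $\|e\|^2\le Cn$ and
$$\|M_{T\cup V}e\|\ge\|B\varepsilon\|-C\sqrt{kL}-C\sqrt\lambda\ge c\sqrt n .$$
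With $D=T\setminus V$, we have $\chi_l(T)\le\chi+(|F|+|D|)L$. Also $T\cup V=T\cup s_0$ and $P_T-P_V=(P_T-P_U)-(P_V-P_U)$. The remaining hypothesis therefore follows from (A.8) and $\delta^2J_V\le C\lambda$.

Lemma 2 now gives $a|F|\lambda/4\le C(|F|+1)\lambda$. Hence $F=\emptyset$. □

## B. Proofs of the remaining results

*Proof of Corollary 1.* By (A1) and (A2), $\|\zeta\|\le\sqrt{K/n}\,\|v\|\le K^3\|\beta_0\|$.

In case (a), (A5) is immediate. With $u=\mathcal I/w^2\ge1$, we have $t_*\le t+u-1\le tu$. So $t_*/\mathcal I\le t/w^2$, and (A6) holds.

In case (b), $|\zeta_j|\le\vartheta^{-1}\sigma_0\sqrt{K\mathcal I/n}$. Also $t_*\le CL$, since $\mathcal I\le CN^2$. Again (A6) holds. □

For the lower bounds we use the Bretagnolle–Huber inequality [21]: every event $\mathcal A$ satisfies
$$\mathrm P_0(\mathcal A)+\mathrm P_1(\mathcal A^c)\ge\tfrac12\exp\{-\mathrm{KL}(\mathrm P_0,\mathrm P_1)\}.$$
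Let $\delta=\rho_1-\rho_0$ and $B=I-\delta G(\rho_0)$. The law of $y_{\rho_1}$ is $N(BX\beta_0,\sigma_0^2BB^\top)$ under $\mathrm P_0$ and $N(X\beta_1,\sigma_0^2I)$ under $\mathrm P_1$. The eigenvalues $\mu_i$ of $BB^\top$ lie in $[c,C]$, so
$$\sum_i(\mu_i-1-\log\mu_i)\le C\|BB^\top-I\|_F^2\le C\delta^2w^2 .$$
Therefore
$$\mathrm{KL}(\mathrm P_0,\mathrm P_1)\le C\delta^2w^2+\frac{\|X\beta_0-\delta v-X\beta_1\|^2}{2\sigma_0^2}. \tag{B.1}$$

*Proof of Theorem 2.* For (a), take $\delta=\beta_{0j}/\zeta_j$ and $\beta_1=\beta_0-\delta\zeta$. Then $\beta_{1j}=0$, and the right side of (B.1) is at most $C\delta^2\mathcal I$.

For (b), let $f_0=\mathbf 1/\sqrt n$. Since $Wf_0=f_0$ and $\operatorname{tr}W=0$, some unit vector $f\perp f_0$ has $f^\top Wf\le0$. Choose its sign so that $f_0^\top Wf\ge0$, and put $u_\pm=(f_0\pm f)/\sqrt2$. Then $u_-\perp u_+$ and $u_-^\top Wu_+\ge1/2$. So $Wu_+$ is at distance at least $1/2$ from the line through $u_+$.

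Choose an orthogonal $O$ that maps $X\beta_0$ to $\|X\beta_0\|u_+$ and maps $\operatorname{span}(X\beta_0,X_i)$ onto $\operatorname{span}(u_+,Wu_+)$. Replace $X$ by $OX$. Then
$$v=WX\beta_0=g_0X\beta_0+g_1X_i$$
for some numbers $g_0,g_1$. By (A1), (A2) and the distance bound, $|g_0|\le K^2$ and $|g_1|\ge\|\beta_0\|/(2K)$.

Take $|\delta|=b/|g_1|\le2Kb/\|\beta_0\|$, with the sign chosen so that $\delta g_0\le0$. Set $\rho_1=\delta$ and
$$\beta_1=(1-\delta g_0)\beta_0-\delta g_1\mathbf e_i,$$
where $\mathbf e_i$ is the $i$th coordinate vector. For small $c$, we have $|\rho_1|\le r$, and $\beta_1$ has the stated properties. The last term of (B.1) vanishes, which proves (b). □

*Proof of Theorem 3.* For (i), we have $L\le C\log(p/\alpha)$. Every parameter in $\Theta$ satisfies $\max(p_0,1)\le\min(q,R^2/b^2)$. If $b\ge Cb^*$ with $C$ large, then $R^2/b^2\le w^2/a_0^2$, so $a_0\max(p_0,1)\le k$. The other requirements of (A2)–(A4) and Corollary 1(a) follow directly from the hypotheses.

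For (ii), let $\sigma=1$ and $t=\log(1/\alpha)$. One of the following three cases occurs.

- If $b\le3c\sqrt{\log p/n}$, take any $X\in\mathcal X$, $\rho=0$, and the $p$ vectors $b\mathbf e_j$. Each law has divergence at most $Knb^2/2$ from the law with $\beta=0$. By Fano's inequality [21], the maximal error is at least $1-(Knb^2/2+\log2)/\log p\ge1/4$.
- If $b\le3c\sqrt{t/n}$, take any $X\in\mathcal X$, $\rho=0$, and the two vectors $b\mathbf e_1$ and $b\mathbf e_2$. The divergence is at most $Knb^2$.
- If $b\le3cR\sqrt t/w$, apply Theorem 2(b) with $\beta_0=(R/2)\mathbf e_1$. The design $OX$ belongs to $\mathcal X$, and both parameters belong to $\Theta$.

In the last two cases, for small $c$, the maximal error is at least $e^{-t/4}/4$. This exceeds $\alpha$, because $t\ge\log16$. □

*Proof of Proposition 1.* Let $n$ be even and $W=(\mathbf 1\mathbf 1^\top-I)/(n-1)$. Then $w^2\le2$, and (A1) holds with $r=1/2$ and $K=2$. Choose $f\in\{-1,1\}^n$ orthogonal to $\mathbf 1$. Let $p=2$, $X_1=(\mathbf 1+f)/\sqrt2$ and $X_2=(\mathbf 1-f)/\sqrt2$. Then $X^\top X=nI$, and
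$$WX_1=g_0X_1+g_1X_2,\qquad g_0=\frac{n-2}{2(n-1)},\quad g_1=\frac n{2(n-1)}.$$
With $\sigma=1$, consider
$$(\rho_0,\beta_0)=\bigl(0,(1,0)^\top\bigr),\qquad (\rho_1,\beta_1)=\bigl(\tfrac12,(1-g_0/2,\,-g_1/2)^\top\bigr).$$

Conditions (C1) and (C2) of [1] clearly hold. Let $\beta$ be either coefficient vector, and let $\bar\beta_s$ be the population fit on $s$ defined in [1]. Condition (C3), with $\eta_0=X\beta$ as defined in the appendix of [1], concerns the numbers $n^{-1}X_j^\top(X\beta-X_s\bar\beta_s)$ for $j\notin s$. By orthogonality these equal $\beta_j$. They are at least $1/4$ in size on the support and zero off it, so (C3) holds with exponent $1/10$.

Condition (C4) is vacuous for $\beta_0$. For $\beta_1$, the population fit on the true model is $\beta_1$ itself, which is at distance at least $1/4$ from every vector with a smaller support. So (C4) holds as well.

By (B.1), $\mathrm{KL}(\mathrm P_0,\mathrm P_1)$ is bounded in $n$. The two supports differ, so for every selector the sum of the two error probabilities is bounded away from zero. □
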